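# Follow the Perturbed Leader Is Optimal among Efficient Projection-Free Online Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a polynomial number of linear optimization calls always suffices to attain the minimax regret of an adversarial online problem. In Euclidean geometry it does. We show that in general it does not, and we determine the loss.

Let the constraint set be the convex hull of at most $e^S$ sign vectors in $\mathbb R^d$, and let the gradients lie in the unit $\ell_1$ ball. The minimax regret is $O(\sqrt{ST})$, while Follow the Perturbed Leader attains $O((Sd)^{1/4}\sqrt T)$ with one call per round. For $\log^{20}d\le S\le d/\log^3d$, we prove that every randomized method making at most $\exp(S/\log^{11}d)$ calls has worst-case regret $\Omega(\min\{T,(Sd)^{1/4}\sqrt T\})$. One call per round is therefore optimal up to a constant factor, even against superpolynomial budgets.

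Over all geometries in dimension $d$, the price of a polynomial budget is a factor $\tilde\Theta(d^{1/4})$ in regret. The result also gives tight regret and mistake bounds for online classification on a known finite domain with an empirical risk minimization oracle.

## 1 Introduction

Online Convex Optimization (OCO) is a game of $T$ rounds on a compact convex set $\mathcal C\subseteq\mathbb R^d$. In round $t$ the learner commits to $x_t\in\mathcal C$ and then observes a convex loss $f_t$. Its regret is
$$
\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal C}\sum_{t=1}^T f_t(x).
$$
The losses are i.i.d. in the *stochastic setting* and arbitrary in the *adversarial setting*. A *projection-free* method accesses $\mathcal C$ only through a linear optimization oracle. This model is natural when $\mathcal C$ is the convex hull of paths, matchings or classifiers, and an offline solver is available.

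Xie et al. (2020) asked for projection-free methods with both optimal regret and low cost. For smooth losses, their method ORGFW has stochastic regret $\tilde O(\sqrt T)$ with one call per round. Their method MORGFW uses $T$ calls per round and has adversarial regret $\tilde O(\sqrt T)+\mathcal R_T^{\mathcal E}$. The last term is the regret of a base learner for linear losses, for which they take Follow the Perturbed Leader (FTPL).

These bounds have the optimal exponent of $T$. In high dimension the coefficient of $\sqrt T$ matters as much, and that of FTPL can exceed the minimax coefficient by a power of $d$. For example, let $\mathcal C=\operatorname{conv}(H)$ with $H\subseteq\{\pm1\}^d$ and $\log|H|\le S$, and let the loss vectors be signed coordinate vectors. Exponential weights has regret $O(\sqrt{ST})$ but needs a list of $H$. FTPL has regret $O((Sd)^{1/4}\sqrt T)$, and Euclidean analyses give only $O(\sqrt{dT})$.

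One might expect more calls to close this gap. With $\operatorname{poly}(d)$ calls a learner can approximately project onto $\mathcal C$, sample from it, and minimize convex functions over it. To our knowledge, no earlier lower bound excluded regret $O(\sqrt{ST})$ with $\operatorname{poly}(d,T)$ calls.

**Table 1.** Bounds for $\mathcal C=\operatorname{conv}(H)$, $\log|H|\le S$, loss vectors $\pm e_i$, and $T\ge\sqrt{Sd}$.

| Method | Setting | Regret | Total oracle calls |
|---|---|---|---|
| Follow the Leader | stochastic | $O(\sqrt{ST})$ | $T$ |
| List $H$, then exponential weights | adversarial | $O(\sqrt{ST})$ | $2de^S$ |
| FTPL | adversarial | $O((Sd)^{1/4}\sqrt T)$ | $T$ |
| **Every method (this work)** | adversarial | $\Omega((Sd)^{1/4}\sqrt T)$ | up to $\exp(S/\log^{11}d)$ |

We show that the additional calls do not help in the worst case. There are three contributions.

- **A tight lower bound (Theorem 2).** The FTPL bound in Table 1 is optimal up to a universal constant. The losses are linear and the adversary is oblivious. The learner may randomize, use unlimited computation, and play anywhere in $[-1,1]^d$.
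- **The price of efficiency over all geometries (Theorem 1 and Corollary 1).** A version of FTPL is always within $O(d^{1/4})$ of the minimax rate. No method with a polynomial budget is always within $o(d^{1/4}/\log^5d)$. A constant factor requires $\exp(\tilde\Omega(d))$ calls.
- **Online classification (Corollary 2).** On a known domain of $d$ points, the best mistake bound with polynomially many weighted empirical risk minimization (ERM) calls is $\Theta(\sqrt{Sd})$. With the class in hand it is $O(S)$, and $S$ may be polylogarithmic in $d$.

On these instances, regret $O(\sqrt{ST})$ is attainable in both settings of Xie et al. It costs one call per round in the stochastic setting and superpolynomially many calls in the adversarial one.

## 2 Related Work

**Projection-free online methods.** This line begins with Kalai and Vempala (2005) and Hazan and Kale (2012). It includes Chen et al. (2018), Xie et al. (2020), and Hazan and Minasyan (2020). In Euclidean geometry, Weibel et al. (2026) prove an $\Omega(T^{3/4})$ lower bound, and Aggarwal (2026) determines the dimension-free trade-off between calls and regret. There, $O(T^2)$ calls recover the optimal rate. Our lower bound persists when the budget exceeds every polynomial in $d$ and $T$.

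**Optimal rates in general geometry.** Srebro, Sridharan and Tewari (2011) show that mirror descent with a suitable regularizer is nearly minimax optimal. Gatmiry, Schneider and Jegelka (2024) compute a regularizer that is optimal up to a constant, in time exponential in the dimension. Corollary 1 shows that nearly exponential cost is necessary for every algorithm in the oracle model.

**Oracle-efficient learning.** Perturbation methods for structured classes are developed by Syrgkanis, Krishnamurthy and Schapire (2016) and Dudík et al. (2017). The finite-domain upper bound in Table 1 is due to Haghtalab et al. (2022), with VC dimension in place of $S$.

Hazan and Koren (2016) prove that $N$ experts require time $\tilde\Omega(\sqrt N)$ despite an optimization oracle, on instances whose dimension grows polynomially with $N$. Haghtalab et al. (2022) and Block et al. (2022) adapt that argument to smoothed adversaries. On a domain of size $d$, the running times they exclude are at most of order $d$. Assos et al. (2023), Kozachinskiy and Steifer (2024), and Attias, Hanneke and Ramaswami (2025) study mistake bounds exponential in the Littlestone dimension, where the learner cannot search the whole domain. Our learner may put arbitrary weights on every point of the domain in every query.

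**Techniques.** Revealing an instance in stages is classical (Nemirovski and Yudin 1983), and Hazan and Koren use a hidden sequence of good experts. We also use exponential tilting, random nets (Haussler and Welzl 1987), and the noisy-label argument familiar from Ben-David, Pál and Shalev-Shwartz (2009). The new ingredient is a recursive family of codes that hides later stages from arbitrary linear queries while keeping $\log|H|$ small.

## 3 Notation and Preliminaries

**Notation.** Logarithms are natural. We write $x(i)$ or $x_i$ for a coordinate, $x|_Y$ for the restriction to $Y\subseteq[d]$, and $\odot$ for the coordinatewise product. For $A\subseteq\mathbb R^Y$, let
$$h_A(\theta)=\max_{x\in A}\sum_{i\in Y}\theta_ix_i .$$

Given $\theta\in\mathbb R^d$, the oracle returns a maximizer $\operatorname{LO}(\theta)$ of $\langle\theta,x\rangle$ over $\mathcal C$. For $\mathcal C=\operatorname{conv}(H)$ with $H\subseteq\{\pm1\}^d$, it returns the lexicographically largest maximizer in $H$. A *$Q$-call learner* is any randomized algorithm that makes at most $Q$ adaptive calls in total, including preprocessing. It knows $d$, $S$ and $T$.

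A *geometry* is a pair $(\mathcal C,\mathcal G)$, where $\mathcal G$ is the set of permitted gradients. Let $V_T$ be the minimax expected regret for linear losses with vectors in $\mathcal G$, when $\mathcal C$ is fully known. The *minimax rate* is $\tau\sqrt T$, where
$$\tau=\tau(\mathcal C,\mathcal G)=\sup_{T\ge1}V_T/\sqrt T .$$

The first two rows of Table 1 are standard.

- For i.i.d. losses, Hoeffding's maximal inequality bounds the expected excess risk of the leader after $t$ rounds by $\sqrt{2S/t}$. These terms sum to $O(\sqrt{ST})$.
- One call tests whether a prefix extends to a member of $H$, so $2d|H|$ calls list $H$. Exponential weights then has regret at most $\sqrt{2T\log|H|}$ for loss vectors in the unit $\ell_1$ ball.

## 4 The Method and the Hard Instance

### 4.1 Algorithm for an Arbitrary Geometry

**Assumption 1.** The set $\mathcal G$ is known, compact and symmetric, and it spans $\mathbb R^d$. Every subgradient given to the learner lies in $\mathcal G$.

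By the theorem of Kiefer and Wolfowitz (1960), there is a finitely supported distribution $\pi$ on $\mathcal G$ such that $\Gamma=\mathbb E_\pi[gg^\top]$ is invertible and
$$
g^\top\Gamma^{-1}g\le d\qquad\text{for all }g\in\mathcal G. \tag{1}
$$
Let $R,\omega>0$ satisfy
$$
R\ge\max_{g\in\mathcal G,\;x,y\in\mathcal C}\langle g,x-y\rangle,\qquad \omega\ge\mathbb E_{\xi\sim N(0,\Gamma)}\,h_{\mathcal C}(\xi).
$$

> **Algorithm 1 (Gaussian FTPL with $B$ calls per round).**
> Set $\theta_1=0$ and $\beta=(TR\sqrt d/(2\omega))^{1/2}$. For $t=1,\dots,T$:
> 1. Draw fresh independent $\xi_1,\dots,\xi_B\sim N(0,\Gamma)$.
> 2. Play $x_t=\frac1B\sum_{i=1}^B\operatorname{LO}(\theta_t+\beta\xi_i)$.
> 3. Receive $g_t\in\partial f_t(x_t)$ and set $\theta_{t+1}=\theta_t-g_t$.

### 4.2 Construction of the Hard Constraint Set

The adversary will ask for the bits of a secret vector $z\in H$, one block at a time. The part of $H$ visible to the learner contains every sign pattern on the current block. Only the correct pattern continues to later blocks, so these continuations must be hidden from the oracle.

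We hide them behind a code on the unused coordinates, chosen so that some codeword beats every continuation on any query the learner is likely to find. The code shrinks after each block, which limits the number of blocks. Recursion removes this limit: a fresh instance on a small random subset of coordinates is no more visible than a single block.

**Codes.** Let $\psi(y)=\log\cosh y$. For $Y\subseteq[d]$ and $s>0$, define
$$
\Psi_Y(\theta;s)=\inf_{\lambda>0}\frac{s+\sum_{i\in Y}\psi(\lambda\theta_i)}{\lambda}.
$$
This is the Chernoff estimate for the largest value of $\langle\theta,x\rangle$ among $e^s$ random sign vectors. A slightly larger code attains it in all directions at once.

**Lemma 1.** *For every nonempty $Y\subseteq[d]$ and $s>0$, there is a set $N(Y,s)\subseteq\{\pm1\}^Y$ of size at most $3d^2e^{(\sqrt s+3)^2}$ such that $h_{N(Y,s)}(\theta)\ge\Psi_Y(\theta;s)$ for all $\theta$.*

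Fix one such set for each pair $(Y,s)$.

**Parameters.** The lower bounds use the following range.

**Assumption 2.** The dimension $d$ exceeds a universal constant, and $\log^{20}d\le S\le d/\log^3d$.

Set
$$
\ell=\lceil\log d\rceil,\quad m=\Big\lfloor\frac S{2\ell}\Big\rfloor,\quad L=\Big\lfloor\frac{\log(d/m)}{4\log\ell}\Big\rfloor,\quad w=\big\lfloor(d/m)^{1/L}\big\rfloor,
$$
$$
J=\big\lfloor(1-5/\ell)\sqrt w\big\rfloor,\quad J_0=\lfloor\sqrt\ell\rfloor J,\quad W=J+\ell,
$$
$$
b=m/W^2,\quad k=b/\ell,\quad s_j=b(\ell+j)^2\ \ (j\ge0).
$$
In particular, $s_J=m$.

**The tree.** Take an ordered tree with all leaves at depth $L$. The root has $J_0$ children and every other internal node has $J$. For a non-root node $u$, let $j(u)$ be the number of its later siblings.

The root receives $X_{\rm root}=[mw^L]$. The remaining coordinates are fixed to $+1$ and ignored. If $p$ has children $u_1,\dots,u_q$, choose $X_{u_1},\dots,X_{u_q}$ as uniformly random disjoint subsets of $X_p$, each of size $|X_p|/w$, using fresh randomness at each node. Put
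$$Y_{u_a}=X_p\setminus(X_{u_1}\cup\dots\cup X_{u_a}).$$
Each leaf receives $m$ coordinates.

Independently, draw uniform sign vectors $z$ and $r_u$, one $r_u$ for each non-root node. Define
$$
A_u=\begin{cases}r_u|_{Y_u}\odot N(Y_u,s_{j(u)})&\text{if }j(u)\ge1,\\ \{z|_{Y_u}\}&\text{if }j(u)=0.\end{cases}
$$
Since $\psi$ is even, Lemma 1 gives
$$
h_{A_u}(\theta)\ge\Psi_{Y_u}(\theta;s_{j(u)})\qquad\text{for all }\theta,\text{ whenever }j(u)\ge1. \tag{2}
$$

**The set $H$.** For a leaf $v$, let $H(v)=\{\pm1\}^{X_v}$. For a node $p$ with children $u_1,\dots,u_q$, let
$$
H(p)=\bigcup_{a=1}^q\ \big\{z|_{X_{u_1}\cup\dots\cup X_{u_{a-1}}}\big\}\times H(u_a)\times A_{u_a}\ \subseteq\{\pm1\}^{X_p}. \tag{3}
$$
Finally, $H=H({\rm root})$. Taking the last term in (3) shows by induction that $z|_{X_u}\in H(u)$ for every node $u$.

**Lemma 2.** *Under Assumption 2, $\log|H|\le S$, and the leaves together hold $M\ge\frac12\sqrt{Sd}$ coordinates.*

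## 5 Regret Analysis

This section states the upper bound, the hiding property, and the lower bounds. The proofs are in Appendix A.

### 5.1 Analysis of Algorithm 1

**Theorem 1 (Upper bound in every geometry).** *Under Assumption 1, for linear losses and $B=1$,*
$$\mathbb E\,\mathcal R_T\le d^{1/4}\sqrt{2R\omega T}.$$
*For convex losses and $B=\lceil T\sqrt d\rceil$, the bound holds with an additional term $Rd^{1/4}\sqrt T$. Moreover:*

1. *The choices $R=2\tau$ and $\omega=\tau$ are valid whenever $\tau>0$. They give regret at most $4d^{1/4}\tau\sqrt T$.*
2. *Let $\mathcal C=\operatorname{conv}(H)$ with $H\subseteq\{\pm1\}^d$ and $\log|H|\le S$, and let $\mathcal G$ be the unit $\ell_1$ ball. Then the regret for linear losses is at most $3(Sd)^{1/4}\sqrt T$.*

The proof is the usual FTPL argument (Kalai and Vempala 2005; Abernethy et al. 2014) combined with (1). We include it as the benchmark for the lower bound.

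### 5.2 Analysis of Arbitrary Projection-Free Methods

Fix a leaf $v$. We define the part of $H$ that is visible while the adversary works on $X_v$. Set $H^v(v)=H(v)$. Let $p$ be an ancestor of $v$ whose child on the path to $v$ is $u_a$. Obtain $H^v(p)$ from (3) by deleting the terms after the $a$-th and replacing $H(u_a)$ by $H^v(u_a)$. Write $H^v=H^v({\rm root})\subseteq H$.

Let $U_v$ be the union of the sets $Y_u$ over the non-root nodes $u$ with $j(u)\ge1$ on the path to $v$, including $v$ itself. Let $\mathcal I_v$ consist of

- the sets $X_u$ and shifts $r_u$ of all nodes up to and including $v$ in depth-first preorder, and
- the bits of $z$ outside $X_v\cup U_v$.

**Lemma 3 (Hiding).** *Under Assumption 2, the following hold for every leaf $v$.*

1. *$\mathcal I_v$ determines $H^v$. It also determines $H^{v'}$ and $z|_{X_{v'}}$ for every earlier leaf $v'$.*
2. *Given $\mathcal I_v$, the vector $z|_{X_v}$ is uniform.*
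3. *Let $\theta$ be a function of $\mathcal I_v$, $z|_{X_v}$, and randomness independent of the construction. Then*
$$\mathbb P\big(h_H(\theta)\ne h_{H^v}(\theta)\big)\le2de^{-k}.$$

Thus the oracle can be simulated without the bits that the learner is trying to predict. This gives the main result.

**Theorem 2 (Lower bound in the adversarial setting).** *Let Assumption 2 hold, let $T\ge1$, and let $Q\le\exp(S/\log^{11}d)$. Consider any $Q$-call learner that plays in $[-1,1]^d$. There are a set $H\subseteq\{\pm1\}^d$ with $\log|H|\le S$ and a fixed sequence of losses $f_t(x)=-y_t\,x(i_t)$, with $i_t\in[d]$ and $y_t\in\{\pm1\}$, such that on $\mathcal C=\operatorname{conv}(H)$,*
$$
\mathbb E\,\mathcal R_T\ge\frac1{23}\min\big\{T,\ (Sd)^{1/4}\sqrt T\big\}.
$$
*This holds even if $i_t$ is shown to the learner before it plays.*

Since the regret never exceeds $2T$, Theorems 1 and 2 match up to a constant for every budget with $T\le Q\le\exp(S/\log^{11}d)$. Linear losses are smooth and their gradients are exact. The bound therefore applies to MORGFW with any projection-free base learner, as long as the total number of calls stays within this budget.

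**Corollary 1 (Price of efficiency).** *Let $d,S,Q$ be as in Theorem 2, let $T\ge\sqrt{Sd}$, and let $\mathcal G$ be the unit $\ell_1$ ball. For every $Q$-call learner there is a symmetric polytope $\mathcal C$, with a linear optimization oracle, such that $\mathcal G\subseteq\mathcal C\subseteq[-1,1]^d$, $\tau(\mathcal C,\mathcal G)\le2\sqrt S$, and on some loss sequence*
$$\mathbb E\,\mathcal R_T\ge\tfrac1{46}\,(d/S)^{1/4}\,\tau(\mathcal C,\mathcal G)\sqrt T.$$

With $S=\log^{20}d$, the ratio is $\Omega(d^{1/4}/\log^5d)$ for budgets up to $\exp(\log^9d)$. The exponent $1/4$ in Theorem 1 is therefore optimal. With $S=d/\log^3d$, the ratio is still unbounded for budgets up to $\exp(d/\log^{14}d)$.

These polytopes have known inner and outer balls of polynomially related radii. Approximate membership, separation and Euclidean projection can then be simulated with polynomially many linear optimizations (Grötschel, Lovász and Schrijver 1988). So polynomially many calls to those oracles, at polynomial bit precision, do not remove the gap.

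In online classification on the domain $[d]$, the learner sees $i_t$, predicts a sign, and receives $y_t$. Our oracle is weighted ERM for the class $H$. A sequence is *realizable* if some member of $H$ labels it correctly.

**Corollary 2 (Mistake bound).** *Let $d,S,Q$ be as in Theorem 2. For every $Q$-call learner there are a class with $\log|H|\le S$ and a realizable sequence of length $T$ on which it makes at least $\frac16\min\{T,\sqrt{Sd}\}$ mistakes in expectation. Conversely, $O(\log(2T/\delta))$ calls per round suffice for at most $36\sqrt{Sd}$ mistakes with probability $1-\delta$.*

Theorem 2 also applies to $\sigma$-smoothed adversaries, whose point distributions have density at most $1/\sigma$ with respect to a known measure. Every distribution on $[d]$ satisfies this for the uniform measure and $\sigma=1/d$. Hence the exponent in the factor $\sigma^{-1/4}$ in the classification regret of Haghtalab et al. (2022) is optimal, even with $\operatorname{poly}(T,1/\sigma)$ calls.

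## 6 Conclusion

For convex hulls of sign vectors, FTPL with one call per round has the best worst-case regret of any method with a polynomial oracle budget. Over all geometries, such a budget costs a factor $\tilde\Theta(d^{1/4})$ relative to the minimax rate.

The lower bounds are unconditional, but they concern the oracle model and do not rule out better methods for particular explicit sets. We have not optimized the constants or the powers of $\log d$. Budgets between $\exp(S/\log^{11}d)$ and $de^S$ remain open.

## A Deferred Proofs

We first collect some facts about $\Psi$, omitting $\theta$ when it is fixed. Let
$$
I(y)=y\tanh y-\psi(y)=y^2\int_0^1r\operatorname{sech}^2(ry)\,dr .
$$
The function $I$ is even and increases from $0$ to $\log2$ on $[0,\infty)$. The integral shows that
$$
y^2\operatorname{sech}^2y\le2I(y),\qquad I(\kappa y)\le\kappa^2I(y)\quad(\kappa\ge1). \tag{4}
$$
The function $\Psi_Y$ is positively homogeneous in $\theta$ and has three further properties.

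**(P1)** For uniform $x\in\{\pm1\}^Y$, we have $\mathbb P(\langle\theta|_Y,x\rangle>\Psi_Y(s))\le e^{-s}$. This follows from Chernoff's bound for each $\lambda$ by passing to the infimum.

**(P2)** Always $\Psi_Y(s)\le\|\theta|_Y\|_1$, and equality holds if $s\ge|\operatorname{supp}\theta|_Y|\log2$. Both statements follow from $|y|-\log2\le\psi(y)\le|y|$.

**(P3)** If $s<|\operatorname{supp}\theta|_Y|\log2$, some $\lambda>0$ satisfies $\sum_{i\in Y}I(\lambda\theta_i)=s$. This $\lambda$ attains the infimum, because the derivative of the objective is $\lambda^{-2}(\sum_iI(\lambda\theta_i)-s)$.

### A.1 Proof of Lemma 1

Put $\tilde s=(\sqrt s+2)^2$ and $p=e^{-(\sqrt s+3)^2}$. We first show that for every $\theta\in\mathbb R^Y$ and uniform $x$,
$$
\mathbb P\big(\langle\theta,x\rangle\ge\Psi_Y(s)\big)\ge p. \tag{5}
$$
If $\tilde s\ge|\operatorname{supp}\theta|\log2$, then $\langle\theta,x\rangle=\|\theta\|_1$ with probability at least $e^{-\tilde s}$, and (P2) gives (5).

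Otherwise rescale $\theta$ so that $\sum_iI(\theta_i)=\tilde s$, and let $\Lambda=\sum_i\psi(\theta_i)$. Consider the product measure with density $e^{\langle\theta,x\rangle-\Lambda}$ relative to the uniform one. Under it, $\langle\theta,x\rangle$ has mean $\Lambda+\tilde s$. Its variance is $\sum_i\theta_i^2\operatorname{sech}^2\theta_i\le2\tilde s$ by (4). By Chebyshev's inequality, the event
$$E=\big\{|\langle\theta,x\rangle-\Lambda-\tilde s|\le2\sqrt{\tilde s}\big\}$$
has probability at least $1/2$ under this measure. Its uniform probability is therefore at least $\frac12e^{-\tilde s-2\sqrt{\tilde s}}\ge p$. On $E$,
$$\langle\theta,x\rangle\ge\Lambda+\tilde s-2\sqrt{\tilde s}\ge\Lambda+s\ge\Psi_Y(s).$$
This proves (5).

Halfspaces cut out at most $2\sum_{i=0}^d\binom{2^d-1}{i}\le2^{d^2+1}$ subsets of a cube of dimension at most $d$ (Cover 1965). Draw $\lceil2d^2/p\rceil\le3d^2/p$ independent uniform points. They miss some halfspace of measure at least $p$ with probability at most $2^{d^2+1}e^{-2d^2}<1$. By (5), any outcome that misses none is a valid choice of $N(Y,s)$. ∎

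### A.2 Proof of Lemma 2

All estimates here hold for sufficiently large $d$, uniformly in $S$. Assumption 2 gives $m\ge S/(3\ell)$, $m\ge\ell^{19}/3$ and $d/m\ge\ell^4$. Hence
$$
1\le L\le\frac{\ell}{4\log\ell},\qquad\ell^4\le w\le\ell^8,\qquad mw^L\le d.
$$
It follows that $J_0\le\sqrt{\ell w}\le w/\ell$, so the children of each node fit inside it. Also $W\le(1-4/\ell)\sqrt w$. Therefore
$$
\frac{(1+1/\ell)W^2}{w-J_0}\le\frac{(1+1/\ell)(1-4/\ell)^2}{1-1/\ell}\le1-\frac3\ell . \tag{6}
$$
We also record
$$
\ell+J_0\le\sqrt\ell\,W\le W^2,\qquad s_{J_0}\le\ell m,\qquad b\ge\frac m{\ell^8},\qquad k\ge\frac S{3\ell^{10}}. \tag{7}
$$
There are at most $d/m$ leaves, and so at most $d$ nodes.

By Lemma 1 and (7),
$$
\log|A_u|\le s_{j(u)}+6\sqrt{\ell m}+9+\log(3d^2)\le s_{j(u)}+b/2. \tag{8}
$$
The last step uses $b\ge m/\ell^8$ and $m\ge\ell^{19}/3$. The right side is at most $s_{j(u)+1}$. This is at most $\ell m$ at depth one and at most $m$ at greater depths.

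Unrolling (3) writes $H$ as a union of one product set for each leaf. Its nontrivial factors are the cube at that leaf and the codes along the path. Thus
$$\log|H|\le\log d+m+\ell m+(L-1)m\le2\ell m\le S.$$

Finally, $J\ge(1-6/\ell)\sqrt w\ge(1-7/\ell)(d/m)^{1/(2L)}$. So
$$
M=m\lfloor\sqrt\ell\rfloor J^L\ge\Big(1-\frac{7L}\ell\Big)\lfloor\sqrt\ell\rfloor\sqrt{md}=(1-o(1))\sqrt{Sd/2}\ge\tfrac12\sqrt{Sd}.\qquad∎
$$

### A.3 Proof of Lemma 3

We need two auxiliary lemmas. The first says that one step down in the sequence $s_j$ pays for a whole budget $m$ on a random subset.

**Lemma 4.** *Fix $\theta$, $Y$ and $1\le j\le J_0$. Let $X$ be a uniformly random subset of $Y$ of fixed size $\rho|Y|$, where $\rho\le1/(w-J_0)$. With probability at least $1-e^{-k}$,*
$$\Psi_{Y\setminus X}(s_{j-1}+b)+\Psi_X(m)\le\Psi_Y(s_j).$$

*Proof.* If $s_j\ge|\operatorname{supp}\theta|_Y|\log2$, the claim follows from (P2). Otherwise, by (P3), we may rescale $\theta$ so that
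$$\sum_{i\in Y}I(\theta_i)=s_j,\qquad\Psi_Y(s_j)=s_j+\sum_{i\in Y}\psi(\theta_i).$$
Put $c=\ell+j$ and $\kappa=W^2/c$. Then $\kappa\ge1$ by (7). Define
$$
\delta_i=\frac{\psi(\kappa\theta_i)}\kappa-\psi(\theta_i)=\int_1^\kappa\frac{I(y\theta_i)}{y^2}\,dy .
$$
Since $0\le I\le\log2$, we have $0\le\delta_i\le1$. By (4), $\delta_i\le\kappa I(\theta_i)$, so
$$\sum_{i\in Y}\delta_i\le\kappa s_j=bW^2c.$$

Take $\lambda=1$ in $\Psi_{Y\setminus X}$ and $\lambda=\kappa$ in $\Psi_X$. Since $s_{j-1}+b-s_j=-2bc+2b$ and $m/\kappa=bc$,
$$
\Psi_{Y\setminus X}(s_{j-1}+b)+\Psi_X(m)-\Psi_Y(s_j)\le-bc+2b+\sum_{i\in X}\delta_i. \tag{9}
$$
Maclaurin's inequality and $e^{\delta_i/\ell}\le1+(1+1/\ell)\delta_i/\ell$ give
$$
\mathbb E\prod_{i\in X}e^{\delta_i/\ell}\le\Big(\frac1{|Y|}\sum_{i\in Y}e^{\delta_i/\ell}\Big)^{|X|}\le\exp\Big(\frac{(1+1/\ell)\rho\,bW^2c}{\ell}\Big).
$$
By Markov's inequality and (6), with probability at least $1-e^{-k}$,
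$$\sum_{i\in X}\delta_i\le(1-3/\ell)bc+k\ell\le bc-2b.$$
The last step uses $c\ge\ell$ and $k\ell=b$. Substituting into (9) proves the lemma. ∎

Let $p$ have children $u_1,\dots,u_q$, and let $0\le a<q$. Put $Y_{p,a}=X_p\setminus(X_{u_1}\cup\dots\cup X_{u_a})$. Let $H_{>a}(p)$ be the union of the terms $a+1,\dots,q$ of (3), restricted to $Y_{p,a}$. In particular, $H_{>0}(p)=H(p)$.

**Lemma 5.** *Condition on $X_p,X_{u_1},\dots,X_{u_a}$, and fix $\theta$. Let $\nu$ be the total number of nodes in the subtrees rooted at $u_{a+1},\dots,u_q$. Then*
$$\mathbb P\big(h_{H_{>a}(p)}(\theta)>\Psi_{Y_{p,a}}(s_{q-a})\big)\le2\nu e^{-k}.$$

*Proof.* We use induction on the height of $p$. Write $Y=Y_{p,a}$ and $j=q-a$. Fix $c>a$ and put $X=X_{u_c}$. Restricted to $Y$, the $c$-th term of (3) is the product of $H(u_c)$ on $X$ and
$$
D=\big\{z|_{X_{u_{a+1}}\cup\dots\cup X_{u_{c-1}}}\big\}\times A_{u_c}
$$
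on $Y\setminus X$. We combine three bounds.

1. The set $X$ is a uniform subset of $Y$ of density $1/(w-a)\le1/(w-J_0)$. So the conclusion of Lemma 4 fails with probability at most $e^{-k}$.

2. Given all the sets $X_u$, the set $D$ is a list of at most $e^{s_{j-1}+b/2}$ vectors, by (8) and $j(u_c)\le j-1$. Each is uniformly distributed, because $z$ and $r_{u_c}$ are independent and uniform. By (P1) and a union bound, $h_D(\theta)\le\Psi_{Y\setminus X}(s_{j-1}+b)$ except with probability $e^{-b/2}\le e^{-k}$.

3. Let $\nu_c$ be the number of nodes in the subtree at $u_c$. Then $h_{H(u_c)}(\theta)\le\Psi_X(m)$ except with probability $2(\nu_c-1)e^{-k}$. For a leaf this is (P2), since $|X|=m$. For an internal node it is the induction hypothesis with $a=0$, since $u_c$ has $J$ children and $s_J=m$.

When all three hold, the maximum over the $c$-th term is
$$h_D(\theta)+h_{H(u_c)}(\theta)\le\Psi_Y(s_j).$$
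The failure probability is at most $2\nu_ce^{-k}$. Summing over $c>a$ proves the lemma. ∎

*Proof of Lemma 3.* The set $X_{\rm root}$ is partitioned into three kinds of pieces:

- the set $X_v$;
- the sets $Y_u$, for non-root nodes $u$ on the path to $v$;
- the sets $X_{u'}$, for earlier siblings $u'$ of those nodes.

An earlier sibling has $j(u')\ge1$, so its code does not involve $z$. Hence $H^v$ uses $z$ only on the sets $X_{u'}$ and on those $Y_u$ with $j(u)=0$. These are exactly the coordinates outside $X_v\cup U_v$. The sets and shifts that it uses are also in $\mathcal I_v$. So $\mathcal I_v$ determines $H^v$.

Let $v'$ be an earlier leaf. At the last common ancestor, suppose the paths to $v'$ and $v$ enter $u_c$ and $u_a$, where $c<a$. Then $j(u_c)\ge1$ and $Y_{u_c}\supseteq X_{u_a}\cup Y_{u_a}$. Consequently $X_v\cup U_v\subseteq U_{v'}$. Since $X_{v'}$ is disjoint from $U_{v'}$, it follows that $\mathcal I_v$ determines both $\mathcal I_{v'}$ and $z|_{X_{v'}}$. This proves part 1.

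Part 2 holds because $z$ is uniform and independent of the sets and shifts.

For part 3, condition on $\mathcal I_v$, $z|_{X_v}$ and the independent randomness, so that $\theta$ is fixed. Let $p$ be an ancestor of $v$ whose child on the path is $u_a$, with $a<q$. The set $H_{>a}(p)$ is determined by the sets and shifts in the later subtrees and by $z|_{Y_{u_a}}$. Since $Y_{u_a}\subseteq U_v$, these variables still have the distribution assumed in Lemma 5.

The later subtrees of different ancestors are disjoint, and they contain at most $d$ nodes in total. By Lemma 5 and (2), with probability at least $1-2de^{-k}$, every such ancestor satisfies
$$
h_{H_{>a}(p)}(\theta)\le\Psi_{Y_{u_a}}(s_{j(u_a)})\le h_{A_{u_a}}(\theta). \tag{10}
$$

Assume (10), and take a vector in a term of (3) after the $a$-th. It equals $z$ on $X_{u_1}\cup\dots\cup X_{u_a}$. Replace its restriction to $Y_{u_a}$ by a maximizer in $A_{u_a}$. By (10), its inner product with $\theta$ does not decrease. The new vector lies in the $a$-th term, because $z|_{X_{u_a}}\in H(u_a)$.

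So deleting the later terms does not change $h_{H(p)}(\theta)$. If $a=q$, there is nothing to delete. The $a$-th term is a product, so its maximum depends on $H(u_a)$ only through $h_{H(u_a)}(\theta)$. Induction from $v$ up to the root now gives $h_H(\theta)=h_{H^v}(\theta)$. ∎

### A.4 Proof of Theorem 1

Define
$$\Phi(\theta)=\mathbb E\,h_{\mathcal C}(\theta+\beta\xi),\qquad\bar x_t=\mathbb E_\xi\operatorname{LO}(\theta_t+\beta\xi).$$
The function $\Phi$ is convex, and $\bar x_t$ is a subgradient at $\theta_t$. Also $\Phi(0)\le\beta\omega$, and $\Phi\ge h_{\mathcal C}$ by Jensen's inequality. Summing $\Phi(\theta_{t+1})-\Phi(\theta_t)\le-\langle g_t,\bar x_{t+1}\rangle$ gives
$$
\sum_t\langle g_t,\bar x_t\rangle+h_{\mathcal C}(\theta_{T+1})\le\beta\omega+\sum_t\langle g_t,\bar x_t-\bar x_{t+1}\rangle .
$$
By (1) and Pinsker's inequality, $N(\theta_t,\beta^2\Gamma)$ and $N(\theta_{t+1},\beta^2\Gamma)$ are at total variation distance at most $\sqrt d/(2\beta)$. The function $\langle g_t,\operatorname{LO}(\cdot)\rangle$ takes values in an interval of length $R$. Hence, for every sequence $g_t\in\mathcal G$,
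$$
\max_{x\in\mathcal C}\sum_t\langle g_t,\bar x_t-x\rangle\le\beta\omega+\frac{TR\sqrt d}{2\beta}=d^{1/4}\sqrt{2R\omega T}. \tag{11}
$$
For linear losses, $g_t$ does not depend on the noise of round $t$. So $\mathbb E\langle g_t,x_t-\bar x_t\rangle=0$, and the first claim follows.

For convex losses, $f_t(x_t)-f_t(x)\le\langle g_t,x_t-x\rangle$. Write $\|y\|_\Gamma^2=\mathbb E_\pi\langle g,y\rangle^2$. The diameter of $\mathcal C$ in this norm is at most $R$. By (1) and independence of the $B$ samples,
$$\mathbb E\langle g_t,x_t-\bar x_t\rangle\le\sqrt d\;\mathbb E\|x_t-\bar x_t\|_\Gamma\le R\sqrt{d/B}.$$
These terms sum to at most $Rd^{1/4}\sqrt T$.

For item 1, one round with loss vector $\pm g$ and a fair sign shows that $V_1\ge\frac12\max_{x,y\in\mathcal C}\langle g,x-y\rangle$. So $R=2\tau$ is valid. Independent draws $g_t\sim\pi$ with fair signs $\epsilon_t$ give $V_T\ge\mathbb E\,h_{\mathcal C}(\sum_t\epsilon_tg_t)$. Divide by $\sqrt T$ and let $T\to\infty$. Since $h_{\mathcal C}$ is Lipschitz and the second moments stay bounded, the central limit theorem gives $\mathbb E\,h_{\mathcal C}(\xi)\le\tau$.

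For item 2, take $\pi$ uniform on the coordinate vectors, so that $\Gamma$ is the identity divided by $d$. For each $x\in H$, the variable $\langle\xi,x\rangle$ is standard normal. Thus $R=2$ and $\omega=\sqrt{2S}$ are valid. ∎

### A.5 Proof of Theorem 2

**The adversary.** Draw $H$ as in Section 4.2. Put
$$M'=\min\{M,T\},\qquad n=\lfloor T/M'\rfloor,\qquad\gamma=1/\sqrt{8n}.$$
List the leaf coordinates leaf by leaf, in increasing order within each leaf. Present each of the first $M'$ coordinates for $n$ consecutive rounds. The label is $y_t=\epsilon_tz(i_t)$, where the $\epsilon_t$ are independent signs with mean $\gamma$.

In any remaining rounds, present coordinate $1$ with independent fair labels. These rounds contribute zero expected regret against $z$. The whole sequence is independent of the learner's randomness.

Since $z\in H$ and $\epsilon_t$ is independent of $(x_t,i_t,z)$,
$$
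\mathbb E\,\mathcal R_T\ge\gamma\,\mathbb EZ,\qquad Z=\sum_{t=1}^{nM'}\big(1-z(i_t)x_t(i_t)\big)\in[0,2nM']. \tag{12}
$$

**The simulated game.** Consider only the first $nM'$ rounds. *Phase $v$* consists of the rounds that present coordinates of $X_v$. Assign each query to the phase of the next play. In the simulated game, answer the queries of phase $v$ with the oracle for $H^v$. Couple the real and simulated games through the same construction, label noise and learner randomness.

By Lemma 3(1), every simulated query in phase $v$ is a function of $\mathcal I_v$, $z|_{X_v}$, the label noise and the learner's randomness.

To handle ties, associate with each query $\theta$ the vector
$$\tilde\theta=\theta+\alpha(2^{-1},\dots,2^{-d}).$$
Here $\alpha$ is one third of the smallest positive difference between values of $\langle\theta,\cdot\rangle$ on $\{\pm1\}^d$, or $\alpha=1$ if $\theta=0$. For every nonempty subset of the cube, the oracle's answer to $\theta$ is the unique maximizer of $\tilde\theta$. So the two oracles agree on $\theta$ whenever $h_H(\tilde\theta)=h_{H^v}(\tilde\theta)$.

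There are at most $d$ phases, each with at most $Q$ queries. Apply Lemma 3(3) to $\tilde\theta$ for each simulated query, padding with zero queries if necessary. The two games differ with probability
$$
\eta\le2d^2Qe^{-k}\le2d^2e^{-k/2}\le\tfrac18. \tag{13}
$$
The last two steps use $k\ge S/(3\ell^{10})$ from (7), the bound on $Q$, and Assumption 2.

**Prediction in the simulated game.** Fix a round $t$ in phase $v$ and let $i=i_t$. Condition on $\mathcal I_v$, the other bits of $z|_{X_v}$, the learner's randomness, and the noise in rounds that present other coordinates. By Lemma 3(1) and (2), $z(i)$ is still uniform. The play $x_t$ depends on it only through fewer than $n$ earlier labels of coordinate $i$.

For one label, the Kullback–Leibler divergence between the cases $z(i)=1$ and $z(i)=-1$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. By Pinsker's inequality, the two label histories are at total variation distance at most $\gamma\sqrt{2n}=1/2$. Since $|x_t(i)|\le1$, we get $\mathbb E[z(i)x_t(i)]\le1/2$.

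Thus $\mathbb EZ\ge nM'/2$ in the simulated game. Showing $i_t$ in advance changes nothing, because $\mathcal I_v$ determines it.

**The real game.** By (13) and the range of $Z$, the real game has
$$\mathbb EZ\ge nM'(1/2-2\eta)\ge nM'/4.$$
Now use (12), $n\ge T/(2M')$ and Lemma 2:
$$
\mathbb E\,\mathcal R_T\ge\frac{\gamma nM'}4\ge\frac{\sqrt{TM'}}{16}\ge\frac1{23}\min\big\{T,(Sd)^{1/4}\sqrt T\big\}.
$$
This is an average over $H$ and the loss sequence, so some fixed pair attains the bound. ∎

### A.6 Proof of Corollary 1

Let $\mathcal C=\operatorname{conv}(H\cup-H\cup\{\pm e_1,\dots,\pm e_d\})$. It has at most $e^{2S}$ vertices, so exponential weights gives $\tau\le2\sqrt S$.

Two calls to the oracle for $H$, followed by a fixed rule for ties, implement an oracle for $\mathcal C$. The estimate (13) remains valid with $2Q$ in place of $Q$. The learner plays in $[-1,1]^d$, and $z\in\mathcal C$. The proof of Theorem 2 therefore gives
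$$\mathbb E\,\mathcal R_T\ge\tfrac1{23}(Sd)^{1/4}\sqrt T\ge\tfrac1{46}(d/S)^{1/4}\tau\sqrt T.\qquad∎$$

### A.7 Proof of Corollary 2

For the lower bound, use the adversary of Section A.5 with $n=1$ and noiseless labels. Label any remaining rounds by $z$ as well. In the simulated game, each of the first $M'$ predictions is wrong with probability $1/2$. By (13), the expected number of mistakes in the real game is at least
$$M'(1/2-\eta)\ge\tfrac38M'\ge\tfrac16\min\{T,\sqrt{Sd}\}.$$

For the upper bound, tune Algorithm 1 as in item 2 of Theorem 1 for the horizon $T_0=\lfloor36\sqrt{Sd}\rfloor+1$. Take $B=\lceil8\log(2T/\delta)\rceil$. Predict the sign of $x_t(i_t)$, and update $\theta$ with $g_t=-y_te_{i_t}$ only after a mistake.

By Hoeffding's inequality, with probability at least $1-\delta$ we have $|x_t(i_t)-\bar x_t(i_t)|\le1/2$ in all rounds. On this event, each mistake adds at least $1/2$ to the regret of the points $\bar x_t$ against a consistent member of $H$. If there were $T_0$ mistakes, (11) would give $T_0/2\le3(Sd)^{1/4}\sqrt{T_0}$. This contradicts the choice of $T_0$. ∎
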